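# The Oracle Confidence Interval for Regression Adjustment: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song (2026) states a finite-sample confidence interval for the average treatment effect under complete randomization. Its radius combines the realized variance and range of a Doob martingale with a Stein bias term. We set out to simplify the proof, but the theorem is false as stated. For the minimum-norm regression-adjusted estimator, coverage can be arbitrarily close to zero at every nominal level, even after the radius is multiplied by any constant. We give a short, elementary proof of two corrected statements. The first keeps the original constants and uses deterministic bounds on the variance and range. The second keeps the realized variance and range, at the cost of a lower-order change in the logarithm and one additive term.

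## 1 INTRODUCTION

In a completely randomized experiment with fixed potential outcomes, the error of an average treatment effect (ATE) estimator is a function of a uniformly random subset of units. Revealing that subset one unit at a time produces a martingale. The main theorem of Song (2026, Theorem 5) asserts that, with probability at least $1-\delta$,

$$
|\hat\tau-\tau|\le \sqrt{2V^\star L}+\frac{R^\star L}{3}+B^\star,\qquad L=\log\frac2\delta. \tag{1}
$$

Here $V^\star$ and $R^\star$ are the predictable variance and range along the realized path, and $B^\star$ bounds the bias.

The published argument inserts the random variables $V^\star,R^\star$ into Freedman's inequality, which requires constants. We show that the conclusion itself fails. We therefore cannot give a simpler proof of (1) at full strength, because no proof exists.

**Contributions.**

1. *Corrected intervals with a short proof* (Theorem 3). Inequality (1) holds with deterministic upper bounds in place of $V^\star,R^\star$. It also holds with the realized $V^\star,R^\star$ if $L$ becomes $L+2\log(1+L)+3$ and $\delta\sqrt{\operatorname{Var}\hat\tau}$ is added. The proof uses only the exponential series and the Markov, Chebyshev and Cauchy–Schwarz inequalities.
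2. *A counterexample for regression adjustment* (Theorem 4). No radius of the form $C_\delta(\sqrt{V^\star}+R^\star+B^\star)$ is valid, even for Song's estimator with centered covariates and exactly linear outcomes. In particular, the additive term above cannot simply be dropped.

**Related Work.** The ingredients of Theorem 3 are classical. The exponential supermartingale follows Bernstein and Freedman (1975); see also Howard et al. (2020). Union bounds over geometric grids go back to Darling and Robbins (1967) and are developed by Howard et al. (2021). Regularizing a random normalizer by its typical size appears in de la Peña, Klass and Lai (2004). Sandoval et al. (2026) and Freidling (2026) give non-asymptotic intervals for randomized experiments with bounded outcomes.

The law of the iterated logarithm is a known obstruction to self-normalization for general martingales (see, e.g., Delattre and Gaïffas, 2010). Wu (2026) refutes a different self-normalized bound, for discounted least squares. Neither settles (1), where the terminal value must come from an estimator, cannot depend on the reveal order, and is given the extra allowance $B^\star$. We know of no earlier counterexample to (1). Ours borrows the idea of imitating a martingale by widely separated frequencies, as in Bourgain (1983), and uses standard Johnson-graph eigenfunctions (Filmus, 2016).

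**Organization.** Section 2 defines the quantities in (1). Section 3 bounds fluctuation and bias. Section 4 presents the corrected theorem and the counterexample, and Section 5 lists what remains open. Appendix A proves the lemmas behind the counterexample.

## 2 SETUP AND BACKGROUND

**Notation.** We write $[n]=\{1,\dots,n\}$ and $(r)_k=r(r-1)\cdots(r-k+1)$. Indicators are denoted by $\mathbb I$, and $\|h\|_2^2=\mathbb Eh^2$ for a random variable $h$.

### 2.1 Design and Estimator

Unit $i\in[n]$ has fixed covariates $x_i\in\mathbb R^p$ and potential outcomes $y_i^{(1)},y_i^{(0)}$. The ATE is $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(0)})$. Let $n=n_1+n_0$ with $n_1,n_0\ge1$, and let $\Pi$ be a uniform permutation of $[n]$. The treated set is $\mathcal S_1=\{\Pi(1),\dots,\Pi(n_1)\}$, and the control set $\mathcal S_0$ is its complement.

In each arm, regress the observed outcomes on the covariates with an intercept, and select the least-squares solution whose slope has minimum Euclidean norm. The regression-adjusted estimator is the difference of the intercepts, $\hat\tau_{\rm OLS}=\hat\mu_1-\hat\mu_0$ (Song, 2026, Definition 3.1).

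### 2.2 Oracle Parameters

Let $f=f(\mathcal S_1)$, for example $f=\hat\tau-\tau$. Put

$$
\mathcal F_t=\sigma(\Pi(1),\dots,\Pi(t)),\qquad M_t=\mathbb E[f\mid\mathcal F_t],\qquad D_t=M_t-M_{t-1}.
$$

The remaining pool is $\mathcal R_t=[n]\setminus\{\Pi(1),\dots,\Pi(t)\}$. Let $v_t=\mathbb E[D_t^2\mid\mathcal F_{t-1}]$, and let $r_t$ be the largest value of $|D_t|$ over the choices $\Pi(t)\in\mathcal R_{t-1}$. Both are $\mathcal F_{t-1}$-measurable. As in Song (2026, Eqs. (18), (19) and (29)),

$$
V^\star=\sum_{t=1}^{n_1}v_t,\qquad R^\star=\max_{1\le t\le n_1}r_t .
$$

Let $\mathcal S_1'$ be obtained by swapping a uniform treated unit with a uniform control, and set $\mathcal Lf=\mathbb E[f(\mathcal S_1')-f(\mathcal S_1)\mid\mathcal S_1]$. For nonconstant $f$, define

$$
\lambda^\star=\frac{\mathbb E(f(\mathcal S_1')-f(\mathcal S_1))^2}{2\operatorname{Var}f}=\frac{-\mathbb E[f\,\mathcal Lf]}{\operatorname{Var}f}>0,
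\qquad
B^\star=\frac{\|\mathcal Lf+\lambda^\star f\|_2}{\lambda^\star}.
$$

For constant $f$, set $B^\star=|f|$. We write $V^\star(f)$, $v_t(f)$ and so on when the function matters.

*Remark 2.1.* Song's normalization $X^\top X=nI_p$ is not a hypothesis of (1). It is confined to the background section (Song, 2026, Remark 2.2), and (1) is asserted even for $p>n$.

## 3 FINITE-SAMPLE BOUNDS ON FLUCTUATION AND BIAS

### 3.1 Concentration at a Fixed Scale

**Proposition 1.** *For all constants $u,x>0$, with probability at least $1-2e^{-x}$, either $R^\star\ge3u$ or*

$$
|f-\mathbb Ef|\le xu+\frac{V^\star}{2(u-R^\star/3)}. \tag{2}
$$

*Proof.* We have $\mathbb E[D_t\mid\mathcal F_{t-1}]=0$, and $j!\ge2\cdot3^{j-2}$ for $j\ge2$. Hence, on $\{r_t<3u\}$,

$$
\mathbb E[e^{D_t/u}\mid\mathcal F_{t-1}]\le1+\frac{v_t}{2u^2}\sum_{j\ge0}\Big(\frac{r_t}{3u}\Big)^j\le\exp\frac{v_t}{2u(u-r_t/3)}.
$$

By successive conditioning, the product

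$$
\prod_{t=1}^{n_1}\mathbb I\{r_t<3u\}\exp\Big(\frac{D_t}{u}-\frac{v_t}{2u(u-r_t/3)}\Big)
$$

has mean at most one. It exceeds $e^x$ whenever $R^\star<3u$ and $f-\mathbb Ef$ exceeds the right side of (2). Apply Markov's inequality, and repeat for $-f$. ∎

*Remark 3.1 (the gap in the published proof).* For $x=L$, the infimum of the right side of (2) over $u>R^\star/3$ is exactly $\sqrt{2V^\star L}+R^\star L/3$. The optimal $u$ depends on the path, however, and $u$ must be fixed in advance. Song (2026, Appendix B.3) justifies the corresponding substitution by conditioning on the predictable sequence. Later terms of that sequence depend on earlier increments, so this conditioning need not preserve the martingale property.

### 3.2 Bias

**Proposition 2** (Song, 2026, Proposition 4). $|\mathbb Ef|\le B^\star$.

*Proof.* The constant case holds by definition. Otherwise, $\mathbb E\mathcal Lf=0$ because $\mathcal S_1'$ is uniform, so $\lambda^\star|\mathbb Ef|=|\mathbb E(\mathcal Lf+\lambda^\star f)|\le\lambda^\star B^\star$. ∎

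## 4 MAIN RESULTS

### 4.1 Corrected Oracle Intervals

**Theorem 3.** *Let $f=\hat\tau-\tau$ for any estimator $\hat\tau$. Let $\delta\in(0,1)$, $L=\log(2/\delta)$ and $\sigma^2=\operatorname{Var}f$.*

*(a) If constants $v,r$ satisfy $V^\star\le v$ and $R^\star\le r$ on every path, then*

$$
\Pr\Big(|f|\le\sqrt{2vL}+\frac{rL}{3}+B^\star\Big)\ge1-\delta .
$$

*(b) With $\ell=L+2\log(1+L)+3$ and no further assumption,*

$$
\Pr\Big(|f|\le\sqrt{2V^\star\ell}+\frac{R^\star\ell}{3}+B^\star+\delta\sigma\Big)\ge1-\delta .
$$

*Both statements remain true with $|\mathbb Ef|$ in place of $B^\star$.*

*Proof.* By Proposition 2, it suffices to bound $|f-\mathbb Ef|$. We may assume $\sigma>0$.

(a) Here $v\ge\mathbb EV^\star=\sigma^2>0$. Take $x=L$ and $u=r/3+\sqrt{v/(2L)}$ in Proposition 1.

(b) Take $x=\ell-1$ and $u_j=(\delta\sigma/x)(\ell/x)^j$ for $j\ge0$. Since $\log(\ell/x)\ge1/\ell$, the number of indices with $xu_j<\sigma\sqrt{2/\delta}$ is at most $1+\ell(3L/2-\log2)\le3L\ell/2$. Apply Proposition 1 at each of them. Because $\ell\le2L+4$, the total failure probability is at most

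$$
3L\ell\,e^{1-\ell}\le\frac{6L(L+2)}{e^2(1+L)^2}\,e^{-L}\le\frac\delta2 .
$$

Chebyshev's inequality gives $|f-\mathbb Ef|\le\sigma\sqrt{2/\delta}$ except with probability $\delta/2$, which covers all remaining indices. Thus, with probability at least $1-\delta$, (2) holds at every $u_j>R^\star/3$ simultaneously.

Let $u^\star=R^\star/3+\sqrt{V^\star/(2\ell)}$, and choose the least $j$ with $u_j>u^\star$. Then $xu_j\le\max\{\delta\sigma,\ell u^\star\}$, and the last term of (2) is at most $\sqrt{V^\star\ell/2}$. Adding these bounds proves (b). ∎

### 4.2 Failure of the Original Interval for Regression Adjustment

**Theorem 4.** *For every $C>0$ and $\varepsilon\in(0,1)$, there are arm sizes, covariates with $\sum_ix_i=0$, and outcomes $y_i^{(1)}=x_i^\top\gamma$, $y_i^{(0)}=0$, such that*

$$
\Pr\Big(|\hat\tau_{\rm OLS}-\tau|>C\big(\sqrt{V^\star}+R^\star+B^\star\big)\Big)\ge1-\varepsilon .
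$$

With $C=\max\{\sqrt{2L},L/3,1\}$, the interval (1) has coverage at most $\varepsilon$.

The construction has three stages. First, we build a set function that imitates a random walk stopped when it is unusually large. Give the units independent uniform signs $s_i\in\{-1,1\}$, independent of $\Pi$, and put $Z=\sum_{i\in\mathcal S_0}s_i$. Oracle parameters are always computed with the signs held fixed.

**Lemma 4.1 (stopped walk).** *For every $C>0$ and $\varepsilon\in(0,1)$, there are an integer $k\ge1$ and a bounded odd function $G$ with $G(k)=0$ such that the following holds. Whenever $n_0=k\le n_1$, the function $g=G(Z)$ has $R^\star(g)\le1$ on every path, and*

$$
\Pr\Big(|g|>C\big(2+\sqrt{V^\star(g)}\big)\Big)\ge1-\varepsilon,
$$

*where the probability is over the signs and $\Pi$.*

Second, we change $g$ on rare assignments so that its Stein term vanishes, and we fix the signs.

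**Lemma 4.2 (zero Stein term).** *For every $C>0$ and $\varepsilon\in(0,1)$, there are arm sizes, a partition $[n]=\mathcal A\cup\mathcal B\cup\mathcal C$ with $|\mathcal B|,|\mathcal C|>n_0$, and a nonconstant function*

$$
f=F\big(|\mathcal S_1\cap\mathcal A|,|\mathcal S_1\cap\mathcal B|\big),\qquad F(|\mathcal A|,|\mathcal B|)=0, \tag{3}
$$

*such that $B^\star(f)=0$ and $\Pr\big(|f|>C(\sqrt{V^\star(f)}+R^\star(f))\big)\ge1-\varepsilon$.*

Third, we approximate this function by regression errors.

**Lemma 4.3 (realization).** *Fix the arm sizes and a partition with $|\mathcal B|,|\mathcal C|>n_0$. Every function of the form (3) is a pointwise limit of errors $\hat\tau_{\rm OLS}-\tau$ of populations with $\sum_ix_i=0$, $y_i^{(1)}=x_i^\top\gamma$ and $y_i^{(0)}=0$.*

*Proof of Theorem 4.* Take $f$ from Lemma 4.2 and approximate it by Lemma 4.3, with $n$ fixed. On each of the finitely many paths, $V^\star$ and $R^\star$ are continuous in the values of $f$. The parameter $B^\star$ is continuous at every nonconstant $f$. Hence a sufficiently close approximation satisfies the strict inequality on every path on which $f$ does. ∎

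## 5 CONCLUSION

The interval (1) is not valid in the stated generality. A single exponential estimate gives two valid replacements: one has the original constants, and the other adapts to the realized path.

Our counterexample is existential. It uses a very unbalanced design and covariates that are centered but not whitened, and it says nothing about coverage in typical data or in Song's simulations. We do not decide whether (1) holds for the difference in means, for balanced designs, or for whitened covariates. Song's algebraic deletion–insertion identities do not depend on (1).

## A DEFERRED PROOFS FROM SECTION 4

### A.1 Background

The counterexample uses three standard facts.

- *Iterated logarithm.* If $U_1,U_2,\dots$ are i.i.d., bounded, centered and nondegenerate, then $\sup_j|U_1+\dots+U_j|/\sqrt j=\infty$ almost surely.
- *Weyl's criterion.* Probability measures on a torus converge weakly to the uniform measure if each nontrivial Fourier coefficient tends to zero.
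- *Bounded differences* (McDiarmid, 1989). If changing any one of $n$ independent inputs changes $h$ by at most $c/n$, then $\Pr(|h-\mathbb Eh|>x)\le2e^{-2nx^2/c^2}$. Integrating gives $\operatorname{Var}h\le c^2/n$.

### A.2 Proof of Lemma 4.1

**Step 1: A Lipschitz stopping rule.** Choose $K>0$ with $4/K^2<\varepsilon/3$, and put $\kappa=C(3+\sqrt{2K+3})$. Define $\Delta_j(u)=|u_1+\dots+u_j|-\kappa\sqrt j$.

Let $U_1,U_2,\dots$ be the sines of independent uniform angles. Their partial sums have no atoms. By the law of the iterated logarithm, there are $N$ and $\eta>0$ such that the open set

$$
\mathcal O=\big\{u\in\mathbb R^N:\text{ for some }\nu\le N,\ \Delta_\nu(u)>\eta\text{ and }\Delta_j(u)<0\text{ for all }j<\nu\big\}
$$

contains $(U_1,\dots,U_N)$ with probability greater than $1-\varepsilon/3$.

Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\eta,\infty)$, and be linear in between. Set $H_j(u)=\prod_{i<j}\chi(\Delta_i(u))$. This function is even, Lipschitz and $[0,1]$-valued, and it depends only on $u_1,\dots,u_{j-1}$. On $\mathcal O$ it equals $\mathbb I\{j\le\nu\}$.

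**Step 2: The function and its range.** For a large integer $q$, define

$$
k=q^{4N},\qquad d_j=q^{4(N-j)},\qquad t_j=n_1-d_j\quad(0\le j\le N).
$$

For $1\le j\le N$, put $\omega_j=\pi q^{-2(N-j)-1}$, so that

$$
\omega_j^2d_j=\pi^2q^{-2},\qquad \omega_j^2d_{j-1}=\pi^2q^2. \tag{4}
$$

Let $\xi_j=\sin(\omega_jZ)$, abbreviate $H_j=H_j(\xi)$, and set

$$
h_j=H_j\xi_j,\qquad g=G(Z)=\sum_{j=1}^Nh_j .
$$

Then $G$ is odd and $|G|\le N$. Also $G(k)=0$, because $\omega_jk\in\pi\mathbb Z$. All limits below are as $q\to\infty$ with $N,\eta$ fixed, uniformly in $n_1\ge k$.

The Lipschitz constant of $G$ is $O(1/q)$. Given the past, the completions following two choices $i,i'$ of $\Pi(t)$ are matched by transposing $i$ and $i'$, which changes $Z$ by at most $2$. The possible values of $M_t$ therefore differ by $O(1/q)$, and $M_{t-1}$ is their average. Hence $R^\star(g)\le1$ for large $q$.

**Step 3: The limiting law.** Fix a nonzero $m\in\mathbb Z^N$, and let $\theta=\sum_jm_j\omega_j$. Since $\omega_{j+1}=q^2\omega_j$ and $\omega_N=\pi/q$, we have $\omega_1/2\le|\theta|\le\pi/2$ for large $q$. By (4),

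$$
0\le\mathbb Ee^{\mathrm i\theta Z}=\cos^k\theta\le e^{-k\theta^2/2}\le e^{-\pi^2q^2/8}\to0 .
$$

Weyl's criterion shows that $\xi$ converges in law to $(U_1,\dots,U_N)$. Since $\mathcal O$ is open, for large $q$,

$$
\Pr(\xi\in\mathcal O)>1-\varepsilon/3. \tag{5}
$$

**Step 4: The summands are revealed in order.** Let $\mathbb E_j$ denote conditional expectation given the signs and $\mathcal F_{t_j}$. The sum $Z_j=\sum_{i\in\mathcal R_{t_j}}s_i$ is known at time $t_j$ and differs from $Z$ by a sum of $d_j$ independent signs. By (4), $\|\xi_i-\sin(\omega_iZ_j)\|_2\le\pi/q$ for $i\le j$. Both $h_j$ and $H_j$ are Lipschitz functions of $\xi\in[-1,1]^N$, and conditional expectation is the best $L^2$ approximation. Therefore

$$
\|h_j-\mathbb E_jh_j\|_2\to0,\qquad\|H_j-\mathbb E_{j-1}H_j\|_2\to0. \tag{6}
$$

Next put $d=d_{j-1}$, so that $q^4\le d\le k$. Draw a conditionally independent copy $\mathcal S_0'$ of $\mathcal S_0$ from the pool $\mathcal R_{t_{j-1}}$, and let $Z'$ be its sum of signs. The count $Q=|\mathcal S_0'\setminus\mathcal S_0|$ is hypergeometric, with mean $kd/(k+d)\ge d/2$ and variance at most its mean. Thus $\Pr(Q<d/4)\le8/d$. Given the two sets, $Z-Z'$ is a sum of $2Q$ independent signs, so

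$$
\|\mathbb E_{j-1}\xi_j\|_2^2\le\mathbb E\big|\mathbb E_{j-1}e^{\mathrm i\omega_jZ}\big|^2=\mathbb Ee^{\mathrm i\omega_j(Z-Z')}=\mathbb E\cos^{2Q}\omega_j\le\frac8d+e^{-\pi^2q^2/4}\to0 .
$$

Together with (6), this gives

$$
\|\mathbb E_{j-1}h_j\|_2\le\|H_j-\mathbb E_{j-1}H_j\|_2+\|\mathbb E_{j-1}\xi_j\|_2\to0 .
$$

Consequently $\tilde g=\sum_j(\mathbb E_jh_j-\mathbb E_{j-1}h_j)$ satisfies $\|g-\tilde g\|_2\to0$.

The definition of $V^\star(h)$ applies to any function $h$ of the signs and $\Pi$. On each path it is a positive semidefinite quadratic form in $h$, so its square root obeys the triangle inequality. Also $\mathbb EV^\star(h)\le\|h\|_2^2$. The $j$th summand of $\tilde g$ has the martingale increments of $h_j$ in the window $(t_{j-1},t_j]$, and zero increments elsewhere. These windows are disjoint, so

$$
\sqrt{V^\star(g)}\le\Big(\sum_{j=1}^NW_j\Big)^{1/2}+o_P(1),\qquad W_j=\sum_{t_{j-1}<t\le t_j}v_t(h_j). \tag{7}
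$$

**Step 5: The variance before and after stopping.** Orthogonality of martingale increments gives

$$
\mathbb E_{j-1}W_j\le\mathbb E_{j-1}h_j^2\le\mathbb E_{j-1}H_j\le1. \tag{8}
$$

Likewise, $\sum_{t'\ge t}v_{t'}(h_j)$ has conditional mean at most $1$ given the signs and $\mathcal F_{t-1}$. Summing over times in the $j$th window yields the usual energy inequality (cf. Garsia, 1973):

$$
\mathbb EW_j^2\le2\,\mathbb E\sum_tv_t(h_j)\sum_{t'\ge t}v_{t'}(h_j)\le2\,\mathbb EW_j\le2 .
$$

The variables $W_j-\mathbb E_{j-1}W_j$ are orthogonal. Setting $W_j=0$ for $j>N$, Chebyshev's inequality gives

$$
\Pr\Big(\sum_{j\le J}W_j>(K+1)J\Big)\le\frac{2}{K^2J}.
$$

Sum this over $J=1,2,4,\dots$. Outside an event of probability at most $4/K^2<\varepsilon/3$,

$$
\sum_{j\le J}W_j\le2(K+1)J\quad\text{for all }J\ge1. \tag{9}
$$

For any $c>0$, conditional Markov's inequality with (8), followed by (6), gives

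$$
\Pr(W_j>1/N,\ H_j=0)\le Nc+\Pr\big(|H_j-\mathbb E_{j-1}H_j|>c\big)=Nc+o(1).
$$

Since $c$ is arbitrary, $\sum_{j:H_j=0}W_j\le1$ with probability tending to one.

Combine this with (5), (7) and (9). For large $q$, with probability at least $1-\varepsilon$, we have $\xi\in\mathcal O$ and

$$
C\big(2+\sqrt{V^\star(g)}\big)\le C\big(3+\sqrt{2(K+1)\nu+1}\big)\le\kappa\sqrt\nu<|\xi_1+\dots+\xi_\nu|=|g| .\qquad∎
$$

### A.3 Proof of Lemma 4.2

Take $k,G$ from Lemma 4.1 with parameters $C$ and $\varepsilon/2$. Keep $n_0=k$ fixed and let $n\to\infty$. Put $\mathcal A=[k]$, and let $\mathcal B$ and $\mathcal C$ consist of the other units with signs $+1$ and $-1$, respectively. For $\mathcal R\subseteq[n]$ with $|\mathcal R|\ge k$, define

$$
\Psi(\mathcal R)=\frac1{(|\mathcal R|)_k}\sum_{i_1,\dots,i_k}G(s_{i_1}+\dots+s_{i_k})\prod_{l=1}^k\big(\mathbb I\{i_l\in\mathcal R\}-\mathbb I\{l\in\mathcal R\}\big), \tag{10}
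$$

where the sum runs over ordered tuples of distinct units outside $\mathcal A$. Set $f=\Psi(\mathcal S_0)$.

If $\mathcal S_0$ misses $\mathcal A$, then $f=g$. In particular, $f=G(-k)=0$ when $\mathcal S_0\subseteq\mathcal C$. Also, $f$ is invariant under permutations within $\mathcal A$, $\mathcal B$ and $\mathcal C$. It therefore has the form (3).

**Step 1: The martingale.** Each monomial in the expansion of (10) indicates that $k$ specified units all lie in $\mathcal R$. Any $k$ specified units of $\mathcal R_t$ form the control set with conditional probability $k!/(|\mathcal R_t|)_k$. Hence, for every choice of signs,

$$
M_t=\Psi(\mathcal R_t),\qquad M_0=\Psi([n])=0 .
$$

**Step 2: The Stein term.** Fix a set $\mathcal U$ of size $k-1$ and one product in (10). The set $\mathcal U$ misses one of the $k$ disjoint pairs $\{i_l,l\}$. When the product is summed over $\mathcal R=\mathcal U\cup\{i\}$ with $i\notin\mathcal U$, only $i=i_l$ and $i=l$ can contribute, and their contributions cancel. Thus

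$$
\sum_{i\notin\mathcal U}\Psi(\mathcal U\cup\{i\})=0 .
$$

Sum this identity over the $k$ such subsets $\mathcal U$ of $\mathcal S_0$. Each of the $kn_1$ swap neighbors of $\mathcal S_0$ occurs once, and $\mathcal S_0$ itself occurs $k$ times. Therefore $\mathcal Lf=-(1+1/n_1)f$. If $f$ is nonconstant, then $\lambda^\star=1+1/n_1$ and $B^\star(f)=0$.

**Step 3: Early increments.** Put $\rho=\varepsilon/(4k)$ and $T=n-\lceil\rho n\rceil$. Take $n$ large enough that $\rho n\ge2k$, so $T\le n_1$.

For a fixed set $\mathcal R$ with $|\mathcal R|\ge\rho n$, the variable $\Psi(\mathcal R)$ has mean zero over the signs, because $G$ is odd. Changing one sign changes it by at most

$$
\frac{2\|G\|_\infty\,kn^{k-1}}{(\rho n/2)^k}=\frac cn,
$$

where $c$ does not depend on $n$.

There are at most $n^2$ sets $\mathcal R_{t-1}\setminus\{i\}$ with $t\le T$ and $i\in\mathcal R_{t-1}$, and they are independent of the signs. By bounded differences, $|\Psi|\le1/2$ on all of them, except with probability at most $2n^2e^{-n/(2c^2)}$. Moreover,

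$$
\mathbb E\sum_{t\le T}v_t(f)=\mathbb E\,\Psi(\mathcal R_T)^2\le c^2/n .
$$

Thus, with probability $1-o(1)$,

$$
\max_{t\le T}r_t(f)\le1,\qquad\sum_{t\le T}v_t(f)\le1. \tag{11}
$$

**Step 4: Late increments.** The pool $\mathcal R_T$ meets $\mathcal A$ with probability at most $k\lceil\rho n\rceil/n=\varepsilon/4+o(1)$. If it misses $\mathcal A$, then $f=g$ on every possible completion, so $v_t(f)=v_t(g)$ and $r_t(f)=r_t(g)$ for all $t>T$. With (11) and $R^\star(g)\le1$, this gives

$$
\sqrt{V^\star(f)}+R^\star(f)\le2+\sqrt{V^\star(g)} .
$$

By Lemma 4.1, the event

$$
|\mathcal B|,|\mathcal C|>k\quad\text{and}\quad|f|>C\big(\sqrt{V^\star(f)}+R^\star(f)\big)
$$

has probability at least $1-3\varepsilon/4-o(1)$. For large $n$, some fixed choice of signs therefore gives it probability at least $1-\varepsilon$ over $\Pi$ alone. For this choice, $f$ has mean zero and is not identically zero, so it is nonconstant. ∎

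### A.4 Proof of Lemma 4.3

Write $\bar a=|\mathcal A|$, $\bar b=|\mathcal B|$ and $p=\bar a+\bar b$. Let $a=|\mathcal S_1\cap\mathcal A|$ and $b=|\mathcal S_1\cap\mathcal B|$. Since $|\mathcal B|,|\mathcal C|>n_0$, every treated set meets both $\mathcal B$ and $\mathcal C$. Extend $F$ arbitrarily to $\{0,\dots,\bar a\}\times[\bar b]$, and take successive differences to write

$$
F(a,b)=\sum_{l=0}^a\sum_{m=1}^bc_{lm}.
$$

**Step 1: A linear system that computes $F$.** For $\eta>0$, consider the following equations in $\beta=(\phi,\psi)\in\mathbb R^{\bar a}\times\mathbb R^{\bar b}$:

$$
\phi_l-\eta\sum_{m=1}^{\bar b}c_{lm}\psi_m=0\quad(l\in[\bar a]),\qquad\psi_m=1\quad(m\in[\bar b]).
$$

Their coefficient vectors, denoted $\alpha_l$ and $\alpha_m'$, form a basis of $\mathbb R^p$. Let $\gamma$ be the unique solution, and let $P_{ab}$ be the orthogonal projection onto the span of $\alpha_1,\dots,\alpha_a,\alpha_1',\dots,\alpha_b'$.

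The vector $P_{ab}\gamma$ is the minimum-norm solution of the equations with $l\le a$ and $m\le b$. It has $\phi_l=0$ for $l>a$, since those variables do not occur. Setting also $\psi_m=0$ for $m>b$ gives a solution of squared norm $b+O(\eta^2)$. By minimality, $P_{ab}\gamma$ has $\psi_m=O(\eta)$ for $m>b$.

Define $w$ by $w^\top\beta=\sum_mc_{0m}\psi_m+\eta^{-1}\sum_l\phi_l$. At $\beta=P_{ab}\gamma$ this equals $\sum_{l=0}^a\sum_{m=1}^{\bar b}c_{lm}\psi_m$. Also $w^\top\gamma=F(\bar a,\bar b)=0$. Hence

$$
w^\top(P_{ab}\gamma-\gamma)=F(a,b)+O(\eta). \tag{12}
$$

**Step 2: Covariates that count.** Fix $\eta$. For $\theta>0$, define

$$
z_i=\sum_{l=1}^{\bar a}(\theta i)^{l-1}\alpha_l\ \ (i\in\mathcal A),\qquad z_i=\sum_{m=1}^{\bar b}(\theta i)^{m-1}\alpha_m'\ \ (i\in\mathcal B),\qquad z_i=0\ \ (i\in\mathcal C).
$$

The vectors indexed by $\mathcal A\cup\mathcal B$ form a basis, by the Vandermonde determinant.

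Any $a$ of the vectors indexed by $\mathcal A$ span the same space as their successive divided differences of orders $0,\dots,a-1$, taken at the nodes $\theta i$. As $\theta\to0$, these differences converge to $\alpha_1,\dots,\alpha_a$. The same argument applies to $\mathcal B$. The limiting vectors are linearly independent, so the orthogonal projection $P_{\mathcal S_1}$ onto $\operatorname{span}\{z_i:i\in\mathcal S_1\}$ satisfies

$$
P_{\mathcal S_1}\to P_{ab}\quad\text{as }\theta\to0. \tag{13}
$$

**Step 3: Centering and fitting.** Fix $\theta$. Multiplying the $z_i$ by nonzero scalars changes none of these projections. Because the nonzero $z_i$ form a basis, such a rescaling can bring $\bar z=n^{-1}\sum_iz_i$ arbitrarily close to $w$. After rescaling, set

$$
x_i=z_i-\bar z,\qquad y_i^{(1)}=x_i^\top\gamma,\qquad y_i^{(0)}=0 .
$$

The covariates are centered, $\tau=0$ and $\hat\mu_0=0$.

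The treated arm admits an exact fit, so its least-squares solutions are the pairs $(\mu,\beta)$ with $\mu+x_i^\top(\beta-\gamma)=0$ for all $i\in\mathcal S_1$. A treated unit in $\mathcal C$ forces $\mu=\bar z^\top(\beta-\gamma)$. The other equations then read $z_i^\top(\beta-\gamma)=0$. The minimum-norm slope is therefore $P_{\mathcal S_1}\gamma$, and

$$
\hat\tau_{\rm OLS}-\tau=\bar z^\top(P_{\mathcal S_1}\gamma-\gamma).
$$

Choose $\eta$ small, then $\theta$ small, and finally $\bar z$ close to $w$. By (12) and (13), the error is then arbitrarily close to $F(a,b)$ on all of the finitely many assignments. ∎
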